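\documentclass[leqno,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bproj}[1]{\overleftarrow{P}_{\!\!#1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\rm(\theenumi)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Bregman shrinking projection method:\\
exact hypothesis and sharp residual exponent}
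\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We strengthen the trichotomy theorem of Bauschke, Chen and Wang on quasi
Bregman nonexpansive mappings in two ways. First, it holds for a Legendre
function on a reflexive Banach space if and only if the function is locally
uniformly convex on the interior of its domain. Second, in dimension
$d\geq2$, if the gradient is Lipschitz and strongly monotone near the limit,
then the residuals are $p$-summable for every $p>p_d$, where $p_2=1$,
$p_3=4/3$ and $p_{d+2}=1+p_d/2$. The threshold $p_d<2$ is optimal for every
such function and every $d\geq 2$.
\end{abstract}

\section{Introduction}

The shrinking projection method of Takahashi, Takeuchi and Kubota \cite{TTK}
looks for a fixed point of a mapping $T$ by projecting one point $x_0$ onto a
decreasing sequence of convex sets. Extending their Hilbert space result
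\cite{BCW1}, Bauschke, Chen and Wang \cite[Theorem~4.3]{BCW} analyzed its
Bregman version for quasi Bregman nonexpansive, fixed-point closed mappings.
They work in a Euclidean space, with a strictly convex differentiable function
$f$ that is finite everywhere and has $\dom f^*$ open. If
$\Fix T\neq\varnothing$, then the iterates $x_n$ tend to the Bregman nearest
fixed point and $\sum_n D(x_{n+1},x_n)<+\infty$. Otherwise they tend to
infinity or the iteration breaks down. We sharpen both the conclusion and the
hypothesis of this theorem.

Our main result concerns the conclusion. If $\nabla f$ is Lipschitz and
strongly monotone near the limit, then \cite{BCW} yields
$\sum_n\|x_n-Tx_n\|^2<+\infty$. Square summability is also the standard
estimate for the related methods of Haugazeau type \cite{BC01,Mad}, and we know
of no smaller exponent for general $T$. We prove that in dimension $d\geq2$
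\[
\sum_n\|x_n-Tx_n\|^p<+\infty\quad\text{for every } p>p_d,\qquad\text{where }
(p_2,p_3,p_4,\dots)=\big(1,\tfrac43,\tfrac32,\tfrac53,\tfrac74,
\tfrac{11}{6},\dots\big).
\]
No error bound, continuity or polyhedrality is assumed. For every $p<p_d$ the
statement fails, even for continuous $T$. We leave the endpoint $p=p_d$ open.

As for the hypothesis, convergence theorems in reflexive spaces, from Reich and
Sabach \cite{RS} to Uba \cite{Uba}, take $f$ to be bounded, uniformly Fr\'echet
differentiable and totally or uniformly convex on bounded sets. Kimura and
Takahashi \cite{KT} treat the square of a strictly convex, Fr\'echet
differentiable Kadec--Klee norm. (These papers also cover families of mappings,
which we do not consider.) We show that local uniform convexity of $f$ is
necessary and sufficient. In particular, every Legendre function on a Euclidean
space is admissible.

Section~\ref{s:facts} fixes the setting. Section~\ref{s:count} contains the
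counting estimate behind $p_d$. In Section~\ref{s:iter} we apply it to an
abstract iteration. Section~\ref{s:fix} gives the trichotomy and ends with the
constructions showing that it is sharp.

\section{Setting, notions and facts}\label{s:facts}

\subsection{Standing assumptions}

Throughout,
\[
\boxed{\text{$X$ is a reflexive real Banach space,\quad
$f\colon X\to\left]-\infty,+\infty\right]$ is Legendre,\quad
$U:=\inte\dom f$.}}
\]
Legendre functions are understood as in \cite{BBC}. Thus $f$ is lower
semicontinuous and convex, it is strictly convex and G\^ateaux differentiable
on $U\neq\varnothing$, and $\nabla f\colon U\to\inte\dom f^*$ is a bijection
with inverse $\nabla f^*$ \cite[Theorem~5.10]{BBC}. In finite dimension both
gradients are continuous. We write $a\lesssim b$ if $a$ is at most a constant
multiple of $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Finally,
\[
\boxed{w_1:=2,\qquad w_2:=3,\qquad w_{k+2}:=2w_k,\qquad p_d:=2-2/w_{d-1}.}
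\]

\subsection{Bregman distance and projection}

For $z\in X$ and $x\in U$, set $D(z,x):=f(z)-f(x)-\scal{\nabla f(x)}{z-x}$.
For $x,y\in U$ we have
\begin{equation}\label{e:three}
D(z,x)=D(z,y)+D(y,x)+\scal{\nabla f(y)-\nabla f(x)}{z-y}.
\end{equation}
The set
\begin{equation}\label{e:H}
H(x,y):=\{z\in X\mid \scal{\nabla f(y)-\nabla f(x)}{z-x}\geq D(x,y)\}
\end{equation}
is a closed halfspace if $x\neq y$. By \eqref{e:three}, a point $z\in\dom f$
belongs to it if and only if $D(z,y)\leq D(z,x)$.

\begin{fact}\label{f:proj}
{\rm(See \cite[Lemma~7.3 and Corollary~7.9]{BBC}.)}
Let $x\in U$ and let $C$ be a closed convex set meeting $U$. Then $D(\cdot,x)$
is coercive and has a unique minimizer $\bproj{C}x$ over $C$, and this point
lies in $U$. By the first order optimality condition, it is the only
$y\in C\cap U$ with $\scal{\nabla f(y)-\nabla f(x)}{z-y}\geq0$ for all
$z\in C$.
\end{fact}

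\subsection{Local uniform convexity and regular points}

Recall that $f$ is \emph{locally uniformly convex} at $z\in U$ if every
sequence $(y_n)$ in $\dom f$ with $f(z)+f(y_n)-2f(\frac{z+y_n}2)\to0$ converges
to $z$; see \cite{BIZ} for the relation to total convexity. In finite dimension
this holds at every $z\in U$, because the midpoint gap is nondecreasing along
rays from $z$ and has a positive minimum on small spheres around $z$.

\begin{lemma}\label{l:luc}
$f$ is locally uniformly convex at $z\in U$ if and only if every sequence
$(y_n)$ in $U$ with $D(z,y_n)\to0$ converges to $z$.
\end{lemma}
\begin{proof}
Let $y\in\dom f$ and $y':=(z+y)/2\in U$. The gap $f(z)+f(y)-2f(y')$ equals
$D(z,y')+D(y,y')$, so it is at least $D(z,y')$. If $y\in U$, it also equals
$D(z,y)-2D(y',y)$, so it is at most $D(z,y)$.
\end{proof}

If $X$ is Euclidean, we call $z\in U$ \emph{regular} when $\nabla f$ is
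Lipschitz and strongly monotone near $z$. Then
\begin{equation}\label{e:reg}
D(x,y)\asymp\|x-y\|^2\quad\text{and}\quad
\|\nabla f(x)-\nabla f(y)\|\asymp\|x-y\|\qquad\text{for $x,y$ near $z$.}
\end{equation}
Every point of $U$ is regular for $\frac12\|\cdot\|^2$ and for the
Boltzmann--Shannon, Burg and Fermi--Dirac entropies.

\section{Counting cuts}\label{s:count}

In this section $k\geq1$ and $\BB$ is the closed unit ball of $\RR^k$. In the
first two subsections, implied constants depend only on $k$.

\subsection{Caps}

\begin{definition}
A \emph{cap} is a pair $(\varphi,h)$ of real functions on $\RR^k$, with
$\varphi$ affine and $h$ convex, such that $g:=\varphi-h$ has a positive
maximum over $\BB$. This maximum is the \emph{height}, $u:=\nabla\varphi$ is
the \emph{slope}, and $A:=\{x\in\BB\mid g(x)\geq0\}$ is the \emph{base}. Let
$\tau$ be the height and let $\theta_i$ be the largest radius of an
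$i$-dimensional ball in $A$, each rounded down to an integer power of $2$. We
call $(\tau,\theta)$ the \emph{type}. Note that
$\theta_1\geq\dots\geq\theta_k>0$.
\end{definition}

By John's ellipsoid theorem, we can fix for each cap a point $a$ and a
symmetric positive definite matrix $E$ with
$a+E\BB\subseteq A\subseteq a+kE\BB$. The $i$th largest eigenvalue of $E$ is
then $\asymp\theta_i$. The \emph{core} of the cap is $a+\frac12E\BB$. Put
\[
\sigma:=\frac1{2k+2},\qquad c_0:=\frac{\sigma}{2(k+1)^2},\qquad
g^-:=\max\{-g,0\}.
\]
An affine function $\psi$ is \emph{close} to the cap if
$|\psi-\varphi|\leq\sigma\tau/2$ on $A$. Indices and primes on a cap carry over
to $g,u,A,a,E$.

\begin{lemma}\label{l:cap}
Let $b$ be in the core of a cap $(\varphi,h)$. Then the following hold:
\begin{enumerate}
\item $g(a)\geq2\sigma\tau$ and $g(b)\geq\sigma\tau$.
\item If $x\in\BB$, then $\tau\|E^{-1}(x-b)\|\leq(k+1)^2(\tau+g^-(x))$. Hence
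$\|Ev\|\leq c_0\tau$ implies
$|\scal{v}{x-b}|\leq\frac\sigma2(\tau+g^-(x))$.
\item If $\psi$ is close to the cap, then $\|E(\nabla\psi-u)\|\leq\tau$, we
have $|\psi-\varphi|\lesssim\tau$ on $a+2kE\BB$, and the base of $(\psi,h)$
lies in $a+2kE\BB$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): If $x$ maximizes $g$ over $\BB$, then $a-(x-a)/k\in A$. Concavity gives
$g(a)\geq\tau/(k+1)$. Moreover, $b$ is the midpoint of $a$ and a point of $A$.

(ii): With $\lambda:=g(a)/(g(a)+g^-(x))$, concavity gives
$a+\lambda(x-a)\in A$. So $\|E^{-1}(x-a)\|\leq k/\lambda\leq
k+k(k+1)g^-(x)/\tau$. Now add $\|E^{-1}(a-b)\|\leq\frac12$.

(iii): The first two claims hold because $\psi-\varphi$ is affine and
$a+E\BB\subseteq A$. Let $x$ be in the base of $(\psi,h)$ and let
$x':=(a+x)/2$. Since $(\psi-h)(a)\geq\frac32\sigma\tau$, we have
$\psi-h\geq\frac34\sigma\tau$ on $[a,x']$. By closeness, $g$ has no zero on
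this segment. Thus $x'\in A$.
\end{proof}

\subsection{Two packing estimates}

A \emph{layer} is a finite list of caps of one type, with a common function
$h$, in which no affine function is close to a preceding cap. A \emph{stack} is
a finite list of layers of one type such that
$\max\{\varphi_n,h_n\}\leq h_m$ whenever cap $n$ is in a later layer than
cap $m$.

Part (i) of the next lemma is a variant of the overlap property of Macbeath
regions \cite{ELR}. The idea of counting caps by volume both in a body and in
its polar appears in \cite{AAFM}.

\begin{lemma}\label{l:overlap}
Consider a stack of type $(\tau,\theta)$, a symmetric positive semidefinite
matrix $Q$, and sets $V_m\subseteq\{v\mid\|E_mv\|\leq c_0\tau\}$. Put
$Z_m:=u_m+V_m+Q(a_m+\frac12E_m\BB)$.
\begin{enumerate}
\item Each point lies in $\lesssim1$ of the sets $Z_m$ of any one layer.
\item Let $\Delta\geq\tau$. Suppose that
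$\varphi_m(b')+\scal{v}{b'-b}-\varphi_n(b')\leq\Delta$ for all $m,n$, all
$v\in V_m$, and all $b,b'$ in the cores of caps $m,n$ respectively. Then each
point lies in $\lesssim\Delta/\tau$ of the sets $Z_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a point $q$ and keep only the caps with $q\in Z_m$. Write
$q=u_m+v_m+Qb_m$ with $v_m\in V_m$ and $b_m$ in the core.

(i): Let $m,n$ be in one layer, and set $G:=g_m^-(b_n)+g_n^-(b_m)$. Since
$g_m-g_n=\varphi_m-\varphi_n$ and heights are below $2\tau$,
\[
\scal{u_m-u_n}{b_m-b_n}\geq-g_n(b_m)-g_m(b_n)\geq G-4\tau.
\]
By Lemma~\ref{l:cap}(ii),
$\scal{v_m-v_n}{b_m-b_n}\geq-\frac\sigma2(2\tau+G)$. These two inner products
add up to $-\scal{Q(b_m-b_n)}{b_m-b_n}\leq0$. Hence $G\lesssim\tau$.

Let $e\in\frac12E_n\BB$, so that $b_n\pm e\in A_n$. As $g_m-g_n$ is affine,
$g_m(b_n+e)+g_m(b_n-e)\geq2g_m(b_n)-4\tau$. Since $g_m\leq2\tau$ on $\BB$, we
get $|g_m|\lesssim\tau$ on $b_n+\frac12E_n\BB$. This has two consequences.
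First, $|\varphi_m-\varphi_n|\lesssim\tau$ on that ellipsoid, and hence on
$A_n$. Second, by Lemma~\ref{l:cap}(ii), $\|E_m^{-1}(x-a_m)\|\lesssim1$ for $x$
in that ellipsoid, and hence for $x\in A_n$. So the norms $\sup_{A_m}|\cdot|$
on the $(k+1)$-dimensional space of affine functions are uniformly equivalent.
In any one of them the $\varphi_m$ have mutual distances $\asymp\tau$. Thus
there are $\lesssim1$ of them.

(ii): Set $\psi_m:=\varphi_m+\scal{v_m}{\cdot-b_m}$. The concave function
$x\mapsto\scal qx-\frac12\scal{Qx}x-\psi_m(x)$ attains its maximum $\mu_m$ at
$b_m$. Therefore $\mu_n-\mu_m\geq\varphi_m(b_m)-\psi_n(b_m)$ for all $m,n$. By
hypothesis, all the $\mu_m$ thus lie in an interval of length $\Delta$. If $n$
is in a later layer than $m$, then Lemma~\ref{l:cap}(ii) gives
\[
\psi_n\leq\varphi_n+g_n^-+\sigma\tau/2=\max\{\varphi_n,h_n\}+\sigma\tau/2
\leq h_m+\sigma\tau/2\quad\text{on }\BB.
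\]
Hence $\mu_n-\mu_m\geq g_m(b_m)-\sigma\tau/2\geq\sigma\tau/2$. So
$\lesssim\Delta/\tau$ layers occur, and (i) applies to each.
\end{proof}

\begin{lemma}\label{l:layer}
Consider a layer of type $(\tau,\theta)$ whose slopes are within $\ell>0$ of
each other. Suppose that its bases lie in $a'+2kE'\BB$, where $E'$ is symmetric
positive definite with $i$th largest eigenvalue $\asymp\theta_i'$. Then, for
every $j\in\{0,\dots,k\}$, the number of caps is
\[
\lesssim\prod_{i\leq j}\frac{\theta_i'}{\theta_i}\,
\prod_{i>j}\Big(1+\frac{\ell\theta_i}{\tau}\Big).
\]
\end{lemma}
\begin{proof}
Take $Q:=\ell E'^{-1}$, $W_m:=c_0\tau(E_m+\frac\tau\ell\Id)^{-1}$ and
$V_m:=W_m\BB$. All $Z_m$ lie in one ball of radius $\lesssim\ell$, and $Z_m$
contains a translate of $\frac12(Q+W_mE_m^{-1})E_m\BB$. In an ordered
orthonormal eigenbasis of $E_m$, the matrix $W_mE_m^{-1}$ is diagonal. Expand
$\det(Q+W_mE_m^{-1})$ in principal minors of $Q$. All terms are nonnegative,
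and we keep only the one containing the leading $j\times j$ minor. By
interlacing, this minor is at least the product of the $j$ smallest eigenvalues
of $Q$. Hence
\[
\operatorname{vol}Z_m\gtrsim\prod_{i\leq j}\frac{\ell\theta_i}{\theta'_i}\,
\prod_{i>j}\frac{\ell}{1+\ell\theta_i/\tau}.
\]
Now compare volumes, using Lemma~\ref{l:overlap}(i).
\end{proof}

\begin{lemma}\label{l:stack}
There is $c_1=c_1(k)>0$ with the following property. Let $(\varphi',h')$ be a
cap of type $(\tau',\theta')$. Consider a stack of type $(\tau,\theta)$ with
$\tau\leq\tau'$, whose slopes are within $\ell>0$ of each other, and in which
every $\varphi_m$ is close to $(\varphi',h')$ and every $h_m\geq h'$. Let
$j\in\{1,\dots,k\}$. If $j<k$, assume that
$\theta'_{j+1}\leq\min\{\tau/\ell,c_1\theta_j\}$. Then the number of caps is
\[
\lesssim\frac{\tau'}{\tau}\,
\min\bigg\{\frac{\theta_j'}{\theta_j},\sqrt{\frac{\tau'}{\tau}}\bigg\}
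\prod_{i<j}\frac{\theta_i'}{\theta_i}.
\]
\end{lemma}
\begin{proof}
Put $\delta:=\tau/\tau'$ and $\theta'_{k+1}:=0$. Let $L$ be spanned by $j$
leading eigenvectors of $E'$, and let $P$ be the orthogonal projector onto $L$.
By Lemma~\ref{l:cap}(iii), all bases lie in $a'+2kE'\BB$. Hence
$\|E'^{-1}E_m\|\leq2k$ and $\|(\Id-P)E_m\|\lesssim\theta'_{j+1}$. If $c_1$ is
small, then by Weyl's inequality the $i$th singular value of $PE_m$ is
$\asymp\theta_i$ for $i\leq j$. So the singular values $r_1\geq\dots\geq r_j$
of $M_m:=E'^{-1}PE_m\colon\RR^k\to L$ satisfy
\begin{equation}\label{e:sing}
\prod_{i\leq j}r_i\asymp\prod_{i\leq j}\frac{\theta_i}{\theta_i'},\qquad
r_j\lesssim\frac{\theta_j}{\theta_j'},\qquad\text{and thus}\qquad
\prod_{i<j}r_i\gtrsim\prod_{i<j}\frac{\theta_i}{\theta_i'}.
\end{equation}
Let $e_m\in L$ be a unit left singular vector for $r_j$. Take
$Q:=\tau'E'^{-2}P$ and
\[
V_m:=\big\{s\tau'E'^{-1}e_m+v^\perp\ \big|\
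|s|\leq c\min\{1,\delta/r_j\},\ v^\perp\in L^\perp,\
\|v^\perp\|\leq c\ell\big\}.
\]
We have $\|E_mE'^{-1}e_m\|=r_j$ and $\ell\theta'_{j+1}\leq\tau$. So for small
$c=c(k)>0$, every $v\in V_m$ satisfies $\|E_mv\|\leq c_0\tau$ and
$\|E'v\|\lesssim\tau'$. In view of Lemma~\ref{l:cap}(iii),
Lemma~\ref{l:overlap}(ii) applies with $\Delta\asymp\tau'$.

Now apply the linear bijection $E'P/\tau'+(\Id-P)/\ell$. The images of the
$Z_m$ lie in one ball of radius $\lesssim1$, again by Lemma~\ref{l:cap}(iii)
and by the hypothesis on the slopes. The image of $Z_m$ is a translate of the
sum of $\frac12M_m\BB$, a segment of length $2c\min\{1,\delta/r_j\}$ parallel
to $e_m$, and a ball of radius $c$ in $L^\perp$. Its volume is therefore
$\gtrsim r_1\cdots r_{j-1}\max\{r_j,\sqrt\delta\}$. Since each point is covered
$\lesssim1/\delta$ times, \eqref{e:sing} gives the result.
\end{proof}

\subsection{Ordered families of affine functions}

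\begin{proposition}\label{p:count}
Let $\kappa,\eta>0$ and $B,R\geq1$. Let $J$ be a set of $N$ integers in
$\left[0,2N\right[$. For $m\in J$, let $\varphi_m$ be an affine function with
slope $u_m$ and $|\varphi_m|\leq R$ on $\BB$, and let $b_m,b_m'\in\BB$ satisfy
$\|b_m-b_m'\|\geq\kappa$. Suppose that, for all $m<n$ in $J$,
\[
\|u_n-u_m\|\leq B\sqrt{n-m},\qquad
\varphi_m(b_m)\geq\varphi_n(b_m),\qquad
\varphi_m(b'_m)\geq\varphi_n(b'_m)+1.
\]
Then $N\lesssim R^{1+\eta}B^{w_k-2}$, with a constant depending only on
$k,\kappa,\eta$.
\end{proposition}
\begin{proof}
The $\varphi_m$ are $1$-separated in the supremum norm on $\BB$, so
$N\lesssim R^{k+1}$. We may therefore assume that $R$, and with it
$K:=\lceil R^\eta\rceil$, is large in terms of $k,\kappa,\eta$. Write
$a\lessapprox b$ if $a\lesssim K^cb$ with an exponent $c$ that depends on $k$
alone. As $\eta$ is arbitrary, it suffices to show that
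$N\lessapprox RB^{w_k-2}$.

\emph{Step 1: levels.}
Let $\bar\alpha$ be the least integer with $K^{\bar\alpha}\geq2N$. It is
bounded in terms of $k$ and $\eta$. For $0\leq\alpha\leq\bar\alpha$, an
\emph{$\alpha$-block} is an interval
$I=\left[iK^\alpha,(i+1)K^\alpha\right[$ with $i$ an integer. The slopes in $I$
are within $\ell_\alpha:=BK^{\alpha/2}$ of each other. Let $h_I$ be the maximum
of the constant $-R-1$ and all $\varphi_n$ with $n$ to the right of $I$. The
\emph{$\alpha$-cap} of $m\in I\cap J$ is $(\varphi_m,h_I)$.

The height and the base of this cap are nondecreasing in $\alpha$. The height
lies in $[1,2R+1]$. The base contains $[b_m,b_m']$ and all points of $\BB$
within $1/(2R)$ of $b_m'$. So there are $\lesssim(\log R)^{k+1}$ possible types
at each level. Hence there is $S\subseteq J$ with $|S|\geq N/K$ such that, for
each $\alpha$, all $\alpha$-caps of members of $S$ have the same type
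$(\tau_\alpha,\theta(\alpha))$.

For $m\in S$, count the $n\in S$ in the $\alpha$-block of $m$ for which
$\varphi_n$ is close to the $\alpha$-cap of $m$. Let $\nu_\alpha$ be the
largest such count; thus $\nu_0=1$. By greedy selection, the $\alpha$-caps of
any set $Y\subseteq S$ inside one $\alpha$-block contain a layer of size at
least $|Y|/\nu_\alpha$. Define
\[
F_j(\alpha):=\frac{B^2\nu_\alpha}
{\tau_\alpha\,\theta_1(\alpha)\cdots\theta_j(\alpha)}\quad(0\leq j\leq k),
\qquad
\rho_\alpha:=\max\Big\{1,\frac{\ell_0}{\tau_0},\dots,
\frac{\ell_\alpha}{\tau_\alpha}\Big\}.
\]
Note that $\rho_0\leq B$ and
$\rho_\alpha\leq\rho_{\alpha+1}\leq\sqrt K\rho_\alpha$. Let $j(\alpha)$ be the
largest $j\leq k$ such that
\begin{equation}\label{e:active}
\theta_i(\alpha)\geq K^{-i}/\rho_\alpha\quad\text{for all } i\leq j.
\end{equation}
This number is nondecreasing in $\alpha$. It is at least $1$ because
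$\theta_1(\alpha)\geq\kappa/4$. For $i>j(\alpha)$ we have
$\ell_\alpha\theta_i(\alpha)\leq\tau_\alpha$.

\emph{Step 2: consequences of the packing estimates.}
Let $j=j(\alpha)$. At most $K^{\bar\alpha-\alpha}\leq2NK^{1-\alpha}$ of the
$\alpha$-blocks meet $J$, so one of them contains at least $K^{\alpha-2}/2$
members of $S$. Extract a layer from these, and apply Lemma~\ref{l:layer} with
$E'=\Id$, once for $j$ and once for $j-1$. This gives
\begin{equation}\label{e:block}
\ell_\alpha^2\lessapprox\tau_\alpha F_j(\alpha)\qquad\text{and}\qquad
\ell_\alpha^2\lessapprox
\big(\tau_\alpha+\ell_\alpha\theta_j(\alpha)\big)F_{j-1}(\alpha).
\end{equation}
For $\alpha<\bar\alpha$, take an $(\alpha+1)$-cap and a set of indices that
realize $\nu_{\alpha+1}$. The set is spread over at most $K$ of the
$\alpha$-blocks. Extracting a layer from each, we obtain a stack of at least
$\nu_{\alpha+1}/\nu_\alpha$ caps. Lemmas~\ref{l:cap}(iii) and~\ref{l:layer},
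applied to each layer with $\ell=\ell_\alpha$, give
\begin{equation}\label{e:jump}
F_j(\alpha+1)\lesssim KF_j(\alpha).
\end{equation}
If $j(\alpha+1)=j<k$, then
$\theta_{j+1}(\alpha+1)<K^{-j-1}/\rho_\alpha\leq
\min\{\tau_\alpha/\ell_{\alpha+1},\theta_j(\alpha)/K\}$.
So whenever $j(\alpha+1)=j$, Lemma~\ref{l:stack} applies with
$\ell=\ell_{\alpha+1}$. It yields, with no factor $K$,
\begin{equation}\label{e:phase}
F_j(\alpha+1)\lesssim F_j(\alpha)\qquad\text{and}\qquad
\frac{F_{j-1}(\alpha+1)}{\sqrt{\tau_{\alpha+1}}}\lesssim
\frac{F_{j-1}(\alpha)}{\sqrt{\tau_\alpha}}.
\end{equation}

\emph{Step 3: induction.}
We claim that, for every $\alpha$ and $j=j(\alpha)$,
\begin{equation}\label{e:claim}
F_j(\alpha)\rho_\alpha^{\,r}\lessapprox B^{w_{j+r}}\qquad(0\leq r\leq k-j).
\end{equation}
A \emph{phase} is a maximal interval of levels on which $j(\cdot)$ is constant.
Consider a phase with value $j$ and first level $\beta$, and assume
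\eqref{e:claim} in all earlier phases. Put $i:=j(\beta-1)$ if $\beta>0$, and
$i:=1$ if $\beta=0$. Then
\[
F_i(\beta)\rho_\beta^{\,r}\lessapprox B^{w_{i+r}}\qquad(0\leq r\leq k-i).
\]
For $\beta>0$ this follows from \eqref{e:jump}. For $\beta=0$ it follows from
$F_1(0)\lesssim B^2$, $\rho_0\leq B$ and $w_{1+r}\geq2+r$. By
\eqref{e:active}, $F_l(\beta)\lessapprox F_i(\beta)\rho_\beta^{\,l-i}$ for
$i\leq l\leq j$. Thus \eqref{e:claim} holds at $\beta$. If $j\geq2$, then
$i\leq j-1$, and so also $F_{j-1}(\beta)\lessapprox B^{w_{j-1}}$. By
\eqref{e:phase} and $\tau_\beta\geq1$, throughout the phase
\begin{equation}\label{e:kept}
F_j\lessapprox B^{w_j}\qquad\text{and, if $j\geq2$,}\qquad
F_{j-1}/\sqrt\tau\lessapprox B^{w_{j-1}}.
\end{equation}

Let $\alpha>\beta$ be in the phase. If $\rho_\alpha=\rho_{\alpha-1}$, then
\eqref{e:claim} passes from $\alpha-1$ to $\alpha$ by \eqref{e:phase}, at the
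cost of a constant. Otherwise $\rho=\ell/\tau$, where we omit $\alpha$ from the
notation. The case $r=0$ is \eqref{e:kept}. By \eqref{e:block},
\begin{equation}\label{e:rho}
\rho^2\leq\ell^2/\tau\lessapprox B^{w_j}.
\end{equation}
If $j=1$, this gives $F_1\rho\lessapprox B^3$, which is the case $r=1$. If
$j\geq2$, then $\tau\lessapprox\ell\theta_j$ by \eqref{e:active}, so the second
part of \eqref{e:block} gives $\ell/\theta_j\lessapprox F_{j-1}$. Hence
\[
F_j\rho=\frac{F_{j-1}\,\ell}{\theta_j\,\tau}\lessapprox\frac{F_{j-1}^2}{\tau}
\lessapprox B^{2w_{j-1}}=B^{w_{j+1}},
\]
which is again the case $r=1$. Finally, \eqref{e:rho} takes us from $r$ to
$r+2$, because $w_{j+r}+w_j\leq w_{j+r+2}$.

The exponent of $K$ is enlarged only a number of times that is bounded in terms
of $k$, since there are at most $k$ phases. The constants accumulate over a
bounded number of levels. This proves \eqref{e:claim}. At level $\bar\alpha$,
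\eqref{e:block} and \eqref{e:claim} give
$B^2N\leq\ell_{\bar\alpha}^2\lessapprox RB^{w_k}$.
\end{proof}

\section{Approximating the Bregman projection by iteration}\label{s:iter}

The following scheme is \cite[Algorithm~3.1]{BCW}, adapted to a general domain.

\begin{algorithm}\label{alg}
Let $x_0\in U$ and let $C_0\subseteq X$ be closed and convex. For
$n=0,1,\dots$:

Step 1. Choose $y_n\in U$ and put $C_{n+1}:=C_n\cap H(x_n,y_n)$.

Step 2. If $C_{n+1}\cap U=\varnothing$, stop. Otherwise put
$x_{n+1}:=\bproj{C_{n+1}}x_0$.
\end{algorithm}

In part (i) below, the comparison with the projection onto $\bigcap_nC_n$
follows \cite{KT}. The reduction in part (ii) is modelled on parabolic
rescaling in Fourier analysis \cite{TVV}.

\begin{theorem}\label{t:abstract}
Suppose that $f$ is locally uniformly convex on $U$, that Algorithm~\ref{alg}
does not stop, and that $C_\infty:=\bigcap_nC_n$ meets $U$. Set
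$\bar x:=\bproj{C_\infty}x_0$. Then the following hold:
\begin{enumerate}
\item $x_n\to\bar x$, $y_n\to\bar x$, and $\sum_nD(x_{n+1},x_n)<+\infty$.
\item If $X$ is Euclidean of dimension $d\geq2$ and $\bar x$ is regular, then
$\sum_n\|x_n-y_n\|^p<+\infty$ for every $p>p_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $t_n:=D(x_n,x_0)$ and $x_n^*:=\nabla f(x_n)-\nabla f(x_0)$. By
\eqref{e:three} and Fact~\ref{f:proj}, for $z\in C_m\cap U$,
\begin{equation}\label{e:pyth}
D(z,x_0)-t_m=D(z,x_m)+\scal{x_m^*}{z-x_m}
\quad\text{and}\quad\scal{x_m^*}{z-x_m}\geq0.
\end{equation}

(i): By \eqref{e:pyth}, $D(x_{n+1},x_n)\leq t_{n+1}-t_n$ and
$t_n\leq D(\bar x,x_0)$. So the series converges and, by coercivity, $(x_n)$
has a weak sequential cluster point $z$. Since $z\in C_\infty$, weak lower
semicontinuity gives $D(\bar x,x_0)\leq D(z,x_0)\leq\lim t_n$. Therefore
\begin{equation}\label{e:gap}
D(\bar x,y_n)\leq D(\bar x,x_n)\leq D(\bar x,x_0)-t_n\to0,
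\end{equation}
and Lemma~\ref{l:luc} applies.

(ii): If $\bar x=x_0$, then $x_n=y_n=\bar x$ by \eqref{e:gap}. Otherwise
$(x_n^*)$ has a nonzero limit. Write $X=\RR^k\times\RR$ with $k=d-1$, the last
axis pointing along this limit. After discarding finitely many indices, $x_m^*$
is a positive multiple of some $(\gamma_m,1)$ with $\|\gamma_m\|\leq1$, and
\eqref{e:reg} and \eqref{e:pyth} give, for $m<n$,
\begin{equation}\label{e:holder}
\|x_n-x_m\|+\|\gamma_n-\gamma_m\|\lesssim\sqrt{t_n-t_m},\qquad
0\leq\scal{(\gamma_m,1)}{x_n-x_m}\lesssim t_n-t_m.
\end{equation}
Fix $\eta>0$. For $\varepsilon\in\left]0,1\right]$, call $m$ \emph{large} if
$\|x_m-y_m\|\geq\varepsilon$. We show that there are
$\lesssim\varepsilon^{-p_d-\eta}$ large indices, uniformly in $\varepsilon$.
The assertion then follows by summing over dyadic $\varepsilon$.

Let $m$ be large and let $e$ be the unit vector along
$\nabla f(y_m)-\nabla f(x_m)$. By \eqref{e:H} and \eqref{e:reg},
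$\scal{e}{x_n-x_m}\gtrsim\varepsilon$ for all $n>m$. Divide $e+2(\gamma_m,1)$
by its last coordinate, which lies in $[1,3]$. We obtain $(\gamma'_m,1)$ with
$\|\gamma_m'\|\leq3$ and, for a constant $c>0$,
\begin{equation}\label{e:deep}
\scal{(\gamma'_m,1)}{x_n-x_m}\geq c\varepsilon\qquad(n>m).
\end{equation}
If $\|\gamma_m'-\gamma_m\|\leq\sqrt\varepsilon$, then \eqref{e:holder} and
\eqref{e:deep} force $t_{m+1}-t_m\gtrsim\varepsilon$. This happens
$\lesssim1/\varepsilon$ times.

Sort the other large indices by the power of two
$s\in[\sqrt\varepsilon,4]$ with $s/2<\|\gamma_m'-\gamma_m\|\leq s$. For each
$s$, split them into $\lesssim s^{-2}$ groups on which $t_m$ varies by at most
$s^2$. Let $m_0<\dots<m_{N-1}$ be one group. By \eqref{e:holder}, its vectors
$\gamma_m$ and $\gamma_m'$ lie in $\gamma_{m_0}+\Lambda s\BB$ for a constant
$\Lambda$. Write them as $\gamma_{m_0}+\Lambda sb_m$ and
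$\gamma_{m_0}+\Lambda sb'_m$, so that $\|b_m-b_m'\|\geq1/(2\Lambda)$, and put
\[
\varphi_m(b):=-(c\varepsilon)^{-1}
\scal{(\gamma_{m_0}+\Lambda sb,1)}{x_m-x_{m_0}}.
\]
By \eqref{e:holder}, there is $R\geq1$ with $R\asymp s^2/\varepsilon$ such that
$|\varphi_m|\leq R$ on $\BB$ and the slopes satisfy
$\|u_n-u_m\|\leq R\sqrt{|t_n-t_m|}/s$. Give $m_i$ the new label
$i+\lfloor N(t_{m_i}-t_{m_0})/s^2\rfloor\in\left[0,2N\right[$. The labels
increase strictly, and those of $m<n$ differ by at least $N(t_n-t_m)/s^2$. In
view of \eqref{e:holder} and \eqref{e:deep}, Proposition~\ref{p:count} applies
with $B:=\max\{1,R/\sqrt N\}$. It gives $N\lesssim R^{1+\eta}$ or
$N^{w_k/2}\lesssim R^{w_k-1+\eta}$. In both cases $N\lesssim R^{p_d+\eta}$.
Since $p_d\geq1$, the number of large indices is
\[
\lesssim\varepsilon^{-1}+\sum_ss^{-2}(s^2/\varepsilon)^{p_d+\eta}
\lesssim\varepsilon^{-p_d-\eta}.\qedhere
\]
\end{proof}

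\section{Application to quasi Bregman nonexpansive mappings}\label{s:fix}

\subsection{The Bregman nearest fixed point}

\begin{definition}
Let $\Omega\subseteq U$. A mapping $T\colon\Omega\to U$ is
\begin{enumerate}
\item \emph{quasi Bregman nonexpansive (QBNE)} if $D(z,Tx)\leq D(z,x)$ for all
$z\in\Fix T$ and $x\in\Omega$;
\item \emph{fixed-point closed} if $z\in\Fix T$ whenever $z_n\in\Omega$,
$z_n\to z\in U$ and $z_n-Tz_n\to0$.
\end{enumerate}
\end{definition}

We run Algorithm~\ref{alg} with $y_n:=Tx_n$. As in \cite{BCW}, this presupposes
that the iterates lie in $\Omega$, which is automatic if $x_0\in\Omega$ and
$C_0\cap U\subseteq\Omega$.

\begin{theorem}[trichotomy]\label{t:main}
Let $f$ be locally uniformly convex on $U$, let $T$ be QBNE and fixed-point
closed, and let $\Fix T\subseteq C_0$. Then exactly one of these cases occurs:
\begin{enumerate}
\item $\Fix T\neq\varnothing$, $(x_n)$ converges in norm to the unique
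minimizer $\bar x$ of $D(\cdot,x_0)$ over $\Fix T$, and
$\sum_nD(x_{n+1},x_n)<+\infty$. If, moreover, $X$ is Euclidean of dimension
$d\geq2$ and $\bar x$ is regular, then
\[
\sum_n\|x_n-Tx_n\|^p<+\infty\qquad\text{for every }p>p_d.
\]
\item $\Fix T=\varnothing$, the algorithm does not stop, and $(x_n)$ has no
weak sequential cluster point in $U$. In particular, $\|x_n\|\to+\infty$ if
$\dom f=X$.
\item $\Fix T=\varnothing$ and the algorithm stops.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $T$ is QBNE, $\Fix T\subseteq C_n$ whenever $C_n$ is defined. So if the
algorithm stops, then (iii) holds. Suppose that it does not stop; then
$\Fix T\subseteq C_\infty\cap U$. If $C_\infty\cap U=\varnothing$, then (ii)
holds, because every weak sequential cluster point lies in $C_\infty$.
Otherwise Theorem~\ref{t:abstract} shows that $x_n$ and $Tx_n$ tend to
$\bar x=\bproj{C_\infty}x_0$. Then $\bar x\in\Fix T$ by fixed-point closedness,
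and (i) follows from the same theorem.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} contains \cite[Theorem~4.3]{BCW}. In the setting of that
paper, it applies to the Bregman subgradient projector $T$ of a convex function
$g\colon X\to\RR$ with $\{g\leq0\}\neq\varnothing$ \cite[Section~4.3]{BCW}.
There $g(x_n)\leq\scal{s_n}{x_n-Tx_n}$ with bounded $s_n\in\partial g(x_n)$.
So if the limit is regular, the constraint violations $\max\{g(x_n),0\}$ are
$p$-summable for every $p>p_d$.
\end{remark}

\subsection{Local uniform convexity is necessary}

\begin{example}
Suppose that $f$ is not locally uniformly convex at $z\in U$. By
Lemma~\ref{l:luc}, there is $\delta>0$ such that $D(z,y)$ takes arbitrarily
small values at points $y\in U$ with $\|y-z\|\geq2\delta$. Choose $e$ with
$0<\|e\|\leq\delta$ and $z\pm e\in U$. Put $x_0:=z-e$ and $C_0:=[x_0,z+e]$.

Suppose that $x_n\in\left[x_0,z\right[$ and $C_n=[x_n,z+e]$. Choose $y_n\in U$
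with $\|y_n-z\|\geq2\delta$ and $D(z,y_n)<D(z,x_n)$. The halfspace $H(x_n,y_n)$
misses $x_n$ and has $z$ in its interior. Since $D(\cdot,x_0)$ increases along
$C_0$, we get $C_{n+1}=[x_{n+1},z+e]$ with $x_{n+1}\in\left]x_n,z\right[$.

Define $Tx_n:=y_n$, and $Tx:=z+e$ for all other $x\in U$. Then
$\Fix T=\{z+e\}\subseteq C_0$ and $T$ is QBNE. It is fixed-point closed because
$\|x_n-Tx_n\|\geq\delta$ for all $n$. But the iterates stay in $[x_0,z]$, so
none of the three cases of Theorem~\ref{t:main} occurs.
\end{example}

\subsection{The exponent cannot be lowered}

\begin{lemma}\label{l:chain}
Let $k\geq1$. There are points $z_m\to0$ and unit vectors $e_m$ in $\RR^k$,
numbers $t_m$ increasing strictly to $0$, and $\varepsilon_m>0$ such that
\begin{equation}\label{e:chain}
\|z_n-z_m\|^2\leq t_n-t_m\quad\text{and}\quad
\scal{e_m}{z_n-z_m}\geq\varepsilon_m\qquad(m<n),
\end{equation}
and $\sum_m\varepsilon_m^p=+\infty$ whenever $0<p<2-2/w_k$.
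\end{lemma}
\begin{proof}
A \emph{chain} is a finite list of points $z_m$, times $t_m$ and vectors $a_m$
with last coordinate $1$, such that $\|z_n-z_m\|^2\leq t_n-t_m$ and
$\scal{a_m}{z_n-z_m}\geq1$ for $m<n$. We first show that, for $M=2^r$ with
$r\geq1$, there is a chain in $\RR^k$ with $M^{2w_k-2}$ points, duration
$\lesssim rM^{2w_k}$, and $\|a_m\|\lesssim1$. Constants depend only on $k$.

We use Morton's Z-order \cite{Mor}. For $0\leq i<M^2$, distribute the binary
digits of $i$ alternately between the two coordinates of a point
$y=y(i)\in\{0,\dots,M-1\}^2$. If $i<i'$, then at least one coordinate of
$y(i')-y(i)$ is positive. Order the pairs $(q,i)$, $q=0,1,\dots$,
lexicographically and set
\[
\omega(q,i):=q(r+1)M^2+\sum_{l=0}^{r-1}4^l\lfloor i/4^l\rfloor.
\]
Let $\Delta$ denote the increment from a pair to any later pair. Then
\begin{equation}\label{e:morton}
M^2\Delta q\leq\Delta\omega\qquad\text{and}\qquad
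\|\Delta y\|^2\leq8\Delta\omega.
\end{equation}
Indeed, the sum in $\omega$ lies in $[0,rM^2]$, which gives both claims if
$\Delta q\geq1$. If $\Delta q=0$, take the largest $l$ for which
$\lfloor i/4^l\rfloor$ changes. Then $\Delta\omega\geq4^l$, and the two points
lie in a square of side $2^{l+1}$.

For $k=1$, take $z_m=m$, $t_m=M^2m$ and $a_m=1$ for $0\leq m<M^2$.

For $k=2$, let $0\leq q<M^2$ and $\xi:=y_1-y_2$, and take
\[
z=(M\xi,\ \xi^2+y_1+y_2+2Mq),\qquad a=(-2\xi/M,\ 1).
\]
Then $\scal a{\Delta z}=(\Delta\xi)^2+\Delta y_1+\Delta y_2+2M\Delta q$. This
is at least $2$ if $\Delta q\geq1$. If $\Delta q=0$, it is at least
$|\Delta\xi|+\Delta y_1+\Delta y_2=2\max\{\Delta y_1,\Delta y_2\}\geq2$. By
\eqref{e:morton},
$\|\Delta z\|^2\lesssim M^2(\|\Delta y\|^2+(\Delta q)^2)\lesssim
M^2\Delta\omega$. So a constant multiple of $M^2\omega$ serves as time. There
are $M^4$ points, and the duration is $\lesssim rM^6$.

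To pass from $k$ to $k+2$, let $(z_q,t_q,a_q)$ be a chain in $\RR^k$ for the
parameter $M^2$, and let $e$ be the last unit vector of $\RR^k$. Take
\[
z=(My,\ z_q+\|y\|^2e),\qquad a=(-2y/M,\ a_q).
\]
Then $\scal a{\Delta z}=\scal{a_q}{\Delta z_q}+\|\Delta y\|^2\geq1$. By
\eqref{e:morton}, a constant multiple of $t_q+M^2\omega$ serves as time. There
are $M^{4w_k-2}$ points, and the duration is $\lesssim rM^{4w_k}$, as required.

It remains to join the chains. For $r\geq2$, scale the points of the $r$th
chain by $\lambda_r:=cr^{-3}2^{-rw_k}$ and its times by $\lambda_r^2$. For
small $c\in\left]0,1\right]$, its duration is then at most $r^{-4}$ and its
diameter at most $r^{-2}$. Translate it so that it starts at the point
$-(\Lambda/r)e$ at time $-1/r$. Let $z,z'$ belong to chains $r<r'$, and put
$\delta:=1/r-1/r'\geq1/(2r^2)$. Then $\|z'-z-\Lambda\delta e\|\leq4\delta$. For
a large constant $\Lambda$, this gives $\scal a{z'-z}\geq\delta\geq\lambda_r$
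for the vector $a$ attached to $z$. Also $\|z'-z\|^2\lesssim\delta$, while the
times differ by at least $\delta/2$. After multiplying all times by a constant,
we obtain \eqref{e:chain} with $e_m:=a_m/\|a_m\|$ and
$\varepsilon_m:=\lambda_r/\|a_m\|$ on the $r$th chain. Finally,
$\sum_r2^{r(2w_k-2)}\lambda_r^p=+\infty$ if $pw_k<2w_k-2$.
\end{proof}

\begin{theorem}[sharpness]\label{t:sharp}
Let $X$ be Euclidean of dimension $d\geq2$, let $\bar x\in U$ be regular, let
$x_0\in U\smallsetminus\{\bar x\}$, and let $C_0=X$. Then there is a continuous
QBNE mapping $T\colon U\to U$ with $\Fix T=\{\bar x\}$ whose iterates satisfy
$\sum_n\|x_n-Tx_n\|^p=+\infty$ whenever $0<p<p_d$.
\end{theorem}
\begin{proof}
\emph{Step 1: available cuts.}
There is a neighbourhood $W$ of $\bar x$ with the following property. If
$x\in W$ and $G$ is a closed halfspace containing $\bar x$ but not $x$, then
$G=H(x,y)$ for some $y\in U$. To see this, write
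$G=\{z\mid\scal e{z-x}\geq\delta\}$ with $\|e\|=1$ and
$0<\delta\leq\|x-\bar x\|$. For $y_\lambda:=\nabla f^*(\nabla f(x)+\lambda e)$,
\eqref{e:H} reads
$H(x,y_\lambda)=\{z\mid\scal e{z-x}\geq D(x,y_\lambda)/\lambda\}$. By
\eqref{e:reg}, $D(x,y_\lambda)/\lambda$ is continuous and $\asymp\lambda$ on
some interval $\left]0,\lambda_0\right]$, uniformly in $e$ and in $x$ near
$\bar x$. So it takes the value $\delta$ if $W$ is small.

\emph{Step 2: target points.}
Identify $\RR^{d-1}$ with the orthogonal complement of
$\nabla f(\bar x)-\nabla f(x_0)$, and let $P$ be the orthogonal projector onto
it. The $C^1$ map $x\mapsto(P(x-\bar x),D(x,x_0)-D(\bar x,x_0))$ has an
invertible derivative at $\bar x$, and hence a Lipschitz local inverse. Take
the data of Lemma~\ref{l:chain} for $k=d-1$, and let $\Lambda>0$. For large
$m$, let $\xi_m$ be the preimage of $(z_m,\Lambda t_m)$. Put
$\xi_\infty:=\bar x$ and $t_\infty:=0$. For large $m$ we have
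$\Lambda^2|t_m|\leq1$, and so $D(\xi_n,\xi_m)\lesssim t_n-t_m$ for
$m<n\leq\infty$, with a constant independent of $\Lambda$. Fix $\Lambda$ larger
than this constant. By \eqref{e:three},
\[
\scal{\nabla f(\xi_m)-\nabla f(x_0)}{\xi_n-\xi_m}
=\Lambda(t_n-t_m)-D(\xi_n,\xi_m)>0.
\]
So all $\xi_n$ with $m<n\leq\infty$ are interior points of both halfspaces
\[
G_m:=\{z\mid\scal{\nabla f(\xi_m)-\nabla f(x_0)}{z-\xi_m}\geq0\},\qquad
G_m':=\{z\mid\scal{e_m}{z-\xi_m}\geq\varepsilon_m/2\}.
\]
Moreover, $\bproj{G_m}x_0=\xi_m$ by Fact~\ref{f:proj}.

\emph{Step 3: a run of Algorithm~\ref{alg}.}
All our cuts will have $\bar x$ in their interior. Since $\bar x\neq x_0$, this
keeps $x_n\neq\bar x$. Begin with $y_n:=\bar x$. If we went on like this
forever, then $x_n\to\bar x$ by Theorem~\ref{t:abstract}(i). So we reach an
index $n_0$ at which $D(\bar x,x_0)-D(x_{n_0},x_0)$ is as small as we wish. By
\eqref{e:pyth}, this number bounds $D(\bar x,x_n)$ for $n\geq n_0$ in every
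continuation whose cuts contain $\bar x$. By Lemma~\ref{l:luc}, we may thus
assume that all these iterates lie in $W$.

Choose a large $m$ with $\xi_m,\xi_{m+1},\ldots\in C_{n_0}$. From $n=n_0$ on,
use Step~1 as follows.
\begin{itemize}
\item If $x_n\neq\xi_m$, then $D(x_n,x_0)<D(\xi_m,x_0)$, so $x_n\notin G_m$.
Choose $y_n$ with $H(x_n,y_n)=G_m$. Then $x_{n+1}=\xi_m$.
\item If $x_n=\xi_m$, choose $y_n$ with $H(x_n,y_n)=G_m'$. Since $y_n\in G_m'$,
we have $\|x_n-y_n\|\geq\varepsilon_m/2$. Now increase $m$ by one.
\end{itemize}
Both moves keep the remaining targets in $C_{n+1}$. Hence
$\sum_n\|x_n-y_n\|^p=+\infty$ for $p<p_d$. By Theorem~\ref{t:abstract}(i),
$x_n$ and $y_n$ have a common limit, which is $\lim\xi_m=\bar x$.

\emph{Step 4: the mapping.}
The $x_n$ are distinct because $x_n\notin C_{n+1}$, and
$D(\bar x,y_n)<D(\bar x,x_n)$. Choose disjoint closed balls $B_n\subseteq U$
around $x_n$, with radii tending to $0$, on which
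$D(\bar x,\cdot)>D(\bar x,y_n)$. Let $\chi_n\colon U\to[0,1]$ be continuous,
vanish outside $B_n$, and equal $1$ at $x_n$. Define
\[
Tx:=\nabla f^*\Big(\nabla f(\bar x)+\sum_n\chi_n(x)
\big(\nabla f(y_n)-\nabla f(\bar x)\big)\Big).
\]
Then $T$ is continuous, $Tx_n=y_n$, and $Tx=\bar x$ outside the balls. The
function
$x^*\mapsto D(\bar x,\nabla f^*(x^*))=f(\bar x)+f^*(x^*)-\scal{x^*}{\bar x}$ is
convex, so $D(\bar x,Tx)\leq D(\bar x,y_n)$ on $B_n$. Thus
$D(\bar x,Tx)<D(\bar x,x)$ for all $x\neq\bar x$. Consequently
$\Fix T=\{\bar x\}$ and $T$ is QBNE.
\end{proof}

\begin{remark}
The gain is specific to the residuals: for the steps, the exponent $2$ from
\cite{BCW} is optimal in every dimension $d\geq2$. Indeed, let
$\alpha_m:=1/(\sqrt m\log m)$ for $m\geq2$. On a line, \eqref{e:chain} holds
for $z_m=(-1)^m\alpha_m$, $e_m=(-1)^{m+1}$, $t_m=-4\sum_{i\geq m}\alpha_i^2$
and $\varepsilon_m=\alpha_m-\alpha_{m+2}$. In the construction above,
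consecutive targets are at most two steps apart. So these data give
$\sum_n\|x_{n+1}-x_n\|^p=+\infty$ for all $p<2$. Bauschke and Tung \cite{BT}
found the same behaviour for the steps of alternating projections.
\end{remark}

\end{document}
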